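# The Price of Demand Catenation in Service Center Location with Maximum-Attraction Demand and Unknown Dependence among Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the service center location model of Luo (2020), demand is estimated by a separate survey at each customer site, and the site samples are then catenated into joint scenarios. This paper determines how well such scenarios can protect against unknown dependence among the sites. The benchmark is the worst expected utility over all joint distributions with the given site distributions. Site demand is a survey count scaled by an independent random total demand that varies by a factor of at most $R$, and respondents obey the maximum attraction principle up to a factor $\Gamma$. For fixed $\Gamma$ and $R\to\infty$, we construct instances in which every catenation, with a total variation ball of any radius, has an optimal solution that loses a factor $(1-o(1))\,\Gamma\ln R/\ln\ln R$. An explicit catenation matches this bound, including its leading constant. If arbitrary scenarios are allowed, polynomially many of them approximate the benchmark within a factor $\Gamma$ at all decisions. In the worst case, no decision-independent ambiguity set improves on $\Gamma$ by a fixed amount without exponentially many scenarios.

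## 1. Introduction

The value of a set of capacitated facilities depends on whether demand peaks at different customer sites occur together. Data are often collected site by site and say nothing about this dependence. A standard response in distributionally-robust optimization is to evaluate a decision under the worst joint distribution with the observed marginals. When the demand of a site is a single random number, the worst case aligns the quantiles of all sites, and one list of scenarios serves every decision. When demand depends on the decision, different decisions call for different alignments.

Luo (2020) proposed a service center location model in which decision dependence is decoupled from the ambiguity set. Each site has a random vector with one demand entry per candidate location, and the largest entry among the opened locations is realized. This rule is the maximum attraction principle. The ambiguity set is a total variation ball over a fixed list of scenarios, obtained by joining samples from separate site surveys. Section 3.3 of that paper identifies this step, called *demand catenation*, as a major obstacle. It suggests an independent rule and a strongly correlated rule, without a guarantee for either.

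In this paper, we ask how far the catenation step, and the decoupled approach as a whole, can be improved. The answer depends on two parameters. The *attraction ratio* $\Gamma\ge1$ measures how far the survey answers are from the maximum attraction principle. The *spread* $R$ bounds the ratio between the largest and smallest total demand of a site. For the survey demand model of Section 2.1, with the worst-case expected utility as the benchmark, our results are the following.

1. For fixed $\Gamma$ and $R\to\infty$, no choice of catenation and radius guarantees a loss smaller than $(1-o(1))\,\Gamma\ln R/\ln\ln R$ (Theorem 1). This holds for any number of scenarios, even when only one center is opened.
2. Sorting the site samples by their rarity gives a catenation that is accurate within $(1+o(1))\,\Gamma\ln R/\ln\ln R$ at all decisions simultaneously (Theorem 2). The bound does not depend on the numbers of sites, locations or respondents.
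3. If the scenarios need not reproduce the site distributions, polynomially many scenarios give accuracy $\Gamma$ (Theorem 3). There are instances in which accuracy $(1-\delta)\Gamma$ at all decisions requires exponentially many scenarios, for every decision-independent ambiguity set (Theorem 4).

### Literature review

Decision-dependent ambiguity sets were studied by Luo and Mehrotra (2020), and for facility location by Basciftci et al. (2021) and Rahimian and Mehrotra (2026). Luo (2021) analyzed a polytope arising from the maximum attraction principle.

For scalar marginals, the quantile-aligned (comonotone) coupling minimizes the expectation of every submodular function (Lorentz 1953, Tchen 1980). Natarajan et al. (2023) used submodularity to obtain tractable bounds for richer ambiguity sets. For vector marginals, a coupling with all the extremal properties of the comonotone one need not exist (Rüschendorf 2004, Puccetti and Scarsini 2010). Theorems 1 and 2 quantify this failure for maximum-attraction demand.

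The closest quantitative work is that of Agrawal et al. (2010), who compared the independent coupling of Bernoulli variables with the worst one. Their bound $e/(e-1)$ applies to submodular costs. A submodular utility corresponds to their supermodular case, where independence can be arbitrarily poor but a single comonotone coupling is exact. We consider the best coupling of vector marginals, and we know of no earlier bound for it in this model. Two devices in our lower bounds resemble their Example 2: a comparison of blocks with transversals, and an added alternative that turns a valuation error into a decision error.

## 2. Problem Formulation

### 2.1. The location model and the survey demand

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal S,\ \mathcal F$ | customer sites and candidate locations |
| $\mathcal F_i\subseteq\mathcal F$ | locations that may serve site $i$ |
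| $u_{ij}\ge0,\ C_j\ge 0$ | utility per customer served, and capacity |
| $b_j,\ B$ | opening cost and budget |
| $Y\subseteq\mathcal F$ | opened locations; $Y$ is feasible if $\sum_{j\in Y}b_j\le B$ |
| $D_i=(D_{ij})_{j\in\mathcal F_i}$ | demand vector of site $i$ |

For $z\in\mathbb R_+^{\mathcal S}$, let

$$
G_Y(z)=\max\Big\{\sum_{i,j}u_{ij}x_{ij}\ :\ \sum_i x_{ij}\le C_j\ \ \forall j,\quad \sum_jx_{ij}\le z_i\ \ \forall i,\quad x\ge0\Big\},
$$

with one variable $x_{ij}$ for each $i\in\mathcal S$ and $j\in Y\cap\mathcal F_i$. The realized demand of site $i$ is $D_i(Y)=\max_{j\in Y\cap\mathcal F_i}D_{ij}$, where an empty maximum is zero. The recourse function of Luo (2020) is $Q(Y,D)=G_Y\big((D_i(Y))_{i\in\mathcal S}\big)$.

A respondent at site $i$ *accepts* a random set $T_i\subseteq\mathcal F_i$, consisting of the locations given a nonzero score. Take $N$ independent respondents and let $K_{ij}$ count those who accept $j$. The total potential demand $A_i$ is a positive random variable with finitely many values, assumed independent of the answers at site $i$. The demand is

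$$
D_{ij}=a_iK_{ij},\qquad a_i=A_i/N. \tag{1}
$$

This is the output of Algorithm 1 of Luo (2020), multiplied by the scaling factor proposed there. Utilities are treated as given inputs.

**Definition 1.** An instance has *spread at most* $R$ if $\max A_i\le R\min A_i$ for every site $i$. It has *attraction ratio at most* $\Gamma\ge 1$ if, for every site $i$ and every nonempty $Y\subseteq\mathcal F_i$,

$$
P(T_i\cap Y\ne\emptyset)\le\Gamma\max_{j\in Y}P(j\in T_i). \tag{2}
$$

Luo's inclusive chain model, in which the events $\{j\in T_i\}$ are nested, has $\Gamma=1$. In the adjusted version of that model, an answer follows the chain with probability $m_0$, and each nonempty chain pattern then has probability at least $p^*$. Comparing $Y$ with its highest-ranked member shows that (2) holds with $\Gamma=1+(1-m_0)/(m_0p^*)$. This is less than 2 under the hypothesis of Luo's Proposition 2.

### 2.2. Decoupled models and their distortion

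A *catenation* is a joint distribution $\pi$ of $(D_i)_{i\in\mathcal S}$ under which each vector $D_i$ has the distribution (1). The *guaranteed utility* of a decision is

$$
V(Y)=\min_{\pi}\ \mathbb E_\pi[Q(Y,D)],
$$

where the minimum is over all catenations.

**Definition 2.** A *decoupled model* consists of finitely many nonnegative demand scenarios $D^\omega$, $\omega\in\Omega$, and a nonempty closed set $\mathcal P$ of distributions on $\Omega$, neither of which depends on $Y$. It maximizes

$$
W(Y)=\min_{\mu\in\mathcal P}\mathbb E_\mu[Q(Y,D)]
$$

over feasible $Y$. It is a *catenated model* if $\mathcal P$ consists of the distributions $\mu$ with $\|\mu-\mu_0\|_1\le d$, for some catenation $\mu_0$ and radius $d\ge0$.

Thus a catenated model is Luo's problem (DRO-FL), with any rule for joining the sites.

**Definition 3.** A decoupled model has *distortion at most* $\kappa$ if there are $\kappa_1,\kappa_2\ge1$ with $\kappa_1\kappa_2\le\kappa$ such that $V(Y)/\kappa_1\le W(Y)\le\kappa_2V(Y)$ for every feasible $Y$.

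**Observation 1.** *If a model has distortion at most $\kappa$, each of its optimal solutions $\widehat Y$ satisfies $V(\widehat Y)\ge\max_YV(Y)/\kappa$, where the maximum is over feasible $Y$.*

We use one construction repeatedly. Order the finitely many outcomes of each site, and lay them out as consecutive subintervals of $(0,1]$ whose lengths are their probabilities. A single uniform variable $U$ then selects an outcome at every site. We call the result the catenation *induced* by the orders. If each site has an event $E_i$ of probability at most $p$, listing the outcomes in $E_i$ first gives $P(\bigcup_iE_i)\le p$.

**Example 1.** With $d=0$, both suggested rules have unbounded distortion already for $\Gamma=1$ and $R=3$. Here we read the strongly correlated rule as sorting each site by the sum of its demand entries, with arbitrarily fine bands.

Take $n$ sites, two locations, unit utilities and capacities, $N=1$ and $p=1/(2n)$. Every respondent accepts location 2, and accepts location 1 with probability $p$. Let $A_i=3$ with probability $ip$, and $A_i=1$ otherwise. Then $V(\{1\})=p$. The independent rule values $\{1\}$ at $1-(1-p)^n>1/4$. The sorted order is $(3,3),(0,3),(1,1),(0,1)$, so the outcome $(1,1)$ of site $i$ occupies the interval $(ip,\ ip+p(1-ip)]$. These intervals are disjoint and have total length at least $1/4$. Both rules therefore overestimate $V(\{1\})$ by a factor of at least $n/2$.

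### 2.3. A formula for the guaranteed utility

The *upper quantile function* of a finitely valued random variable $X\ge0$ is $q(\tau)=\max\{z:P(X\ge z)\ge\tau\}$, for $0<\tau\le1$. The variable $q(U)$ has the distribution of $X$.

Parts (a) and (c) of the next lemma are the classical comonotone bound with its greedy dual solution (Edmonds 1970, Tchen 1980, Bach 2019). We include the proof because we also need part (b).

**Lemma 1.** *Fix $Y$, and write $G=G_Y$ and $X_i=D_i(Y)$. Let $q_i$ be the upper quantile function of $X_i$, and let $q=(q_i)_{i\in\mathcal S}$. There are concave nondecreasing functions $\varphi_i$ on $\mathbb R_+$ with $\varphi_i(0)=0$ such that the following hold.*

*(a) $\sum_i\varphi_i(z_i)\le G(z)$ for every $z\ge0$, with equality at every $z=q(\tau)$.*

*(b) If $z\ge 0$ and $q_i(\tau)>0$ whenever $z_i>0$, then*

$$
G(z)\le G(q(\tau))+\sum_{i:\,z_i>0}z_i\,\frac{\varphi_i(q_i(\tau))}{q_i(\tau)}.
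$$

*(c) $V(Y)=\int_0^1G(q(\tau))\,d\tau=\sum_i\mathbb E[\varphi_i(X_i)]$.*

*Proof.* By linear programming duality,

$$
G(z)=\min\{z\cdot\alpha+C\cdot\beta:\ \alpha_i+\beta_j\ge u_{ij}\ \ \forall i,\ \forall j\in Y\cap\mathcal F_i,\quad \alpha,\beta\ge0\}.
$$

Thus $G$ is nondecreasing, concave and piecewise linear, with $G(0)=0$. It is also submodular (cf. Shapley 1962). Indeed, let $(\alpha,\beta)$ and $(\alpha',\beta')$ be optimal at $z$ and $z'$. Using the feasible pair $(\alpha\wedge\alpha',\beta\vee\beta')$ at $z\vee z'$ and the feasible pair $(\alpha\vee\alpha',\beta\wedge\beta')$ at $z\wedge z'$ gives $G(z\vee z')+G(z\wedge z')\le G(z)+G(z')$. Submodularity and concavity imply

$$
G(z'+se_i)-G(z')\le G(z+se_i)-G(z)\qquad\text{for } z\le z',\ s\ge0. \tag{3}
$$

The vectors $q(\tau)$ form a finite chain. Extend it to a path $0=z^0\le z^1\le\dots\le z^M$ in which each step raises one coordinate. Set $\varphi_i(0)=0$. If step $r$ raises coordinate $i$, define

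$$
\varphi_i(z_i^{r-1}+s)=\varphi_i(z_i^{r-1})+G(z^{r-1}+se_i)-G(z^{r-1}),\qquad0\le s\le z_i^r-z_i^{r-1}.
$$

Let $\varphi_i$ be constant beyond $z_i^M$. Its slopes are nonnegative, and they are nonincreasing by (3). Telescoping gives equality in (a) at every $z^r$.

For arbitrary $z\ge0$ and a step $r$ that raises coordinate $i$, inequality (3) gives

$$
G(z\wedge z^r)-G(z\wedge z^{r-1})\ge\varphi_i(z_i\wedge z_i^r)-\varphi_i(z_i\wedge z_i^{r-1}).
$$

Summing over $r$ and using $G(z)\ge G(z\wedge z^M)$ proves (a).

By (3), the right partial derivative of $G$ in coordinate $i$ at $q(\tau)$ is at most every slope of $\varphi_i$ on $[0,q_i(\tau))$. It is therefore at most $\varphi_i(q_i(\tau))/q_i(\tau)$. Now (b) follows from $G(z)\le G(q(\tau)+z)$ by adding the coordinates of $z$ one at a time and using (3).

By (a), every catenation has expected utility at least $\sum_i\mathbb E[\varphi_i(X_i)]$. Ordering each site by decreasing $X_i$ induces a catenation with $X=q(U)$, which attains this value. This proves (c). ∎

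## 3. A Lower Bound for Every Catenation

Our instance places sites and locations on a ring. A site has $m$ equally rare kinds of peak, ranging from a few customers who travel far to many customers who stay close. For one location, the relevant peaks can all be made to coincide. We show that they cannot be made to coincide for all locations at once.

### 3.1. A covering lemma

An *arc* is a set of consecutive cells of the ring $\mathbb Z_n$. The following lemma adapts the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality.

**Lemma 2.** *Let $h>1$ and $X\subseteq\mathbb Z_n$. For each $v\in X$, let $I_v$ be an arc containing $v$, and define the load $\psi(v')=\sum_{v\in X:\,v'\in I_v}h/|I_v|$. Then*

$$
\sum_{v'\in\mathbb Z_n}\min\{1,\psi(v')\}\ge\frac{h-1}{h+1}\,|X|.
$$

*Proof.* Let $Z=\{v':\psi(v')\ge1\}$. Call $v\in X$ *good* if $|I_v\setminus Z|\ge|I_v|/h$, and *bad* otherwise. A good cell places load at least 1 outside $Z$. Hence there are at most $\sum_{v'\notin Z}\psi(v')$ good cells.

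A bad cell satisfies $|I_v\setminus Z|\le|I_v\cap Z|/(h-1)$. From the arcs of the bad cells, choose a minimal subfamily with the same union. Among three arcs with a common cell, one is contained in the union of the other two. Each cell therefore lies in at most two chosen arcs, so the union has at most $2|Z|/(h-1)$ cells outside $Z$. The union contains every bad cell, so there are at most $|Z|(h+1)/(h-1)$ bad cells. Adding the two counts proves the lemma. ∎

### 3.2. The ring instance

Both of our lower bounds use the following random set. Given $\Gamma\ge1$, let $k=\lceil\Gamma\rceil$ and $[k]=\{1,\dots,k\}$. Since $1/k\le1/\Gamma\le1$, a suitable mixture of the full set $[k]$ and a uniformly random singleton gives a random set $\Xi\subseteq[k]$ with

$$
\Xi\ne\emptyset,\qquad P(r\in\Xi)=1/\Gamma\quad\text{for all }r\in[k]. \tag{4}
$$

**Theorem 1.** *Fix $\Gamma\ge1$ and $N\ge1$. For every sufficiently large $R$, there is an instance with attraction ratio at most $\Gamma$, spread at most $R$, unit utilities, capacities and costs, and $B=1$, in which every catenated model has an optimal solution $\widehat Y$ with*

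$$
\frac{\max_YV(Y)}{V(\widehat Y)}\ \ge\ (1-o(1))\,\Gamma\,\frac{\ln R}{\ln\ln R}\qquad(R\to\infty). \tag{5}
$$

*Every optimal solution satisfies (5) unless the model values all feasible decisions at zero. The right side of (5) is also a lower bound on the distortion of every catenated model of this instance.*

*Proof.* Let $m\ge2$ be an integer and $h\ge7$ an odd integer, both chosen in Step 4. Set

$$
\varepsilon=1/h,\qquad p=\varepsilon^m,\qquad t=kh,\qquad\Lambda=2mkh^4+1,\qquad n_\ell=h\Lambda^{m-1-\ell}\quad(0\le\ell<m).
$$

Let $n=n_0$. Each $n_\ell$ is odd, and we let $I_\ell(v)$ be the arc of $n_\ell$ cells centered at $v\in\mathbb Z_n$. These arcs shrink as $\ell$ grows.

The *ring locations* are the pairs $(v,w)\in\mathbb Z_n\times[k]^t$. The *ring sites* are the pairs $(v,s)\in\mathbb Z_n\times[t]$, and each may be served by all ring locations. The data of a ring site $i=(v,s)$ are as follows.

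- A random level $L_i\in\{0,\dots,m-1\}$ satisfies $P(L_i\ge\ell)=\varepsilon^\ell$ for $0\le \ell<m$, and $a_i=h/n_{L_i}$.
- Each respondent draws a reach $J$, which is either empty or one of the arcs $I_\ell(v)$, with $P(J\supseteq I_\ell(v))=\varepsilon^{m-\ell}/N$ for all $\ell$. The respondent independently draws $\Xi$ as in (4), and accepts $J\times\{w:w_s\in\Xi\}$.

The spread is $\Lambda^{m-1}$. To verify (2), let $j\in Y$ have its cell nearest to $v$. A respondent accepts a member of $Y$ only if $J$ contains this cell, which has probability $\Gamma P(j\in T_i)$.

Finally, add a *safe location* $j_0$ that serves only one further site $i_0$. This site has $\mathcal F_{i_0}=\{j_0\}$ and $a_{i_0}=1$. Choose its acceptance probability so that $P(K_{i_0j_0}\ge1)$ equals

$$
V_0:=(1-6\varepsilon)mp\in(0,1).
$$

For every location $j$ we have $Q(\{j\},D)=\min\{1,\sum_iD_{ij}\}$. In particular, $V(\{j_0\})=V_0$.

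*Step 1: every ring location has small guaranteed utility.* Fix a ring location $j$. For a ring site $i=(v,s)$, let $\ell(i)$ be the largest $\ell$ such that $I_\ell(v)$ contains the cell of $j$. At most $tn_\ell$ sites have $\ell(i)=\ell$, and each of them has $\mathbb E[K_{ij}]=\varepsilon^{m-\ell}/\Gamma$.

The event $E_i=\{L_i\ge\ell(i),\ K_{ij}\ge1\}$ therefore has probability at most $p/\Gamma$. Choose a catenation in which $\bigcup_iE_i$ has probability at most $p/\Gamma$. Outside this union, only sites with $L_i<\ell(i)$ have demand for $j$. Hence

$$
\begin{aligned}
V(\{j\})&\le\frac p\Gamma+\sum_{\ell=0}^{m-1}tn_\ell\,\frac{\varepsilon^{m-\ell}}{\Gamma}\sum_{\ell'<\ell}\varepsilon^{\ell'}\frac h{n_{\ell'}}
=\frac p\Gamma\Big(1+th\sum_{\ell=0}^{m-1}\sum_{\ell'<\ell}(\varepsilon\Lambda)^{\ell'-\ell}\Big)\\
&\le\frac p\Gamma\Big(1+\frac{mth}{\varepsilon\Lambda-1}\Big)\le(1+\varepsilon)\frac p\Gamma.
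\end{aligned}\tag{6}
$$

The last inequality uses $\varepsilon\Lambda-1\ge mkh^3=mth^2$.

*Step 2: every catenation gives some ring location a large expected utility.* Call a ring site $i=(v,s)$ *active* if one of its respondents has $J\supseteq I_{L_i}(v)$. We have $P(L_i=\ell)\ge(1-\varepsilon)\varepsilon^\ell$, and $1-(1-z/N)^N\ge1-e^{-z}\ge(1-\varepsilon)z$ for $0\le z\le\varepsilon$. Thus

$$
P(i\text{ is active})\ge\sum_{\ell=0}^{m-1}(1-\varepsilon)^2\varepsilon^\ell\varepsilon^{m-\ell}=(1-\varepsilon)^2mp. \tag{7}
$$

Fix an arbitrary outcome at every site. For each active site $(v,s)$, choose a respondent who makes it active and a letter $r(v,s)$ in that respondent's set $\Xi$. For a word $w\in[k]^t$, let

$$
X_w=\{v:\ \text{some active site }(v,s)\text{ has }w_s=r(v,s)\}.
$$

For each $v\in X_w$, choose one such site $i$. It has demand at least $h/n_{L_i}$ for every location $(v',w)$ with $v'\in I_{L_i}(v)$. Lemma 2 gives

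$$
\sum_{v'\in\mathbb Z_n}Q(\{(v',w)\},D)\ge\frac{1-\varepsilon}{1+\varepsilon}|X_w|\ge(1-\varepsilon)^2|X_w|.
$$

If cell $v$ has $t_v\ge1$ active sites and $w$ is uniformly random, then by concavity

$$
P(v\in X_w)=1-(1-1/k)^{t_v}\ge\frac{t_v}t\big(1-(1-1/k)^t\big)\ge(1-\varepsilon)\frac{t_v}t.
$$

Consequently, in every outcome, the average of $Q(\{j\},D)$ over the ring locations is at least $(1-\varepsilon)^3$ times the fraction of ring sites that are active.

Let $\mu_0$ be any catenation. Extend it to the levels and answers by drawing these at each site conditionally on $D_i$. Taking expectations and using (7), we find a ring location $j^*$ with

$$
\mathbb E_{\mu_0}[Q(\{j^*\},D)]\ge(1-\varepsilon)^5mp>V_0. \tag{8}
$$

*Step 3: no radius repairs the error.* Consider the ball of radius $d$ around $\mu_0$. Since $0\le Q(\{j^*\},\cdot)\le1$,

$$
W(\{j^*\})\ge\max\big\{0,\ \mathbb E_{\mu_0}[Q(\{j^*\},D)]-d/2\big\}.
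$$

We may move probability $\min\{V_0,d/2\}$ from scenarios where $i_0$ has positive demand to a scenario where it has none. Hence $W(\{j_0\})\le\max\{0,V_0-d/2\}$.

By (8), either $W(\{j_0\})<W(\{j^*\})$ or $W(\{j_0\})=0$. Some ring location is therefore optimal, and all optimal solutions are ring locations unless the optimal value is zero. By (6), such a solution $\widehat Y$ satisfies

$$
\frac{\max_YV(Y)}{V(\widehat Y)}\ge\frac{V_0}{(1+\varepsilon)p/\Gamma}=\frac{1-6\varepsilon}{1+\varepsilon}\,\Gamma m.
$$

*Step 4: choice of parameters.* Let $h$ be the least odd integer above $\ln\ln R$, and let $m=\lfloor\ln R/\ln(3kh^4\ln R)\rfloor$. For large $R$ we have $m\le\ln R$, so $\Lambda\le3kh^4\ln R$ and $\Lambda^{m-1}\le R$. Moreover, $\varepsilon\to0$ and $m=(1-o(1))\ln R/\ln\ln R$. This proves (5). The bound on distortion follows from Observation 1. ∎

### 3.3. Some remarks on the instance

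All utilities are equal, so the consistency condition of Luo (2020, Definition 1) holds. For $\Gamma=1$, the respondents follow the inclusive chain model exactly, with locations ranked by distance. The loss therefore occurs even when there are no defective answers.

Steps 2 and 3 use only the site marginals of $\mu_0$, and the last inequality in (8) is strict. The conclusion thus persists for catenations of empirical site distributions that are sufficiently close to the exact ones.

## 4. An Asymptotically Optimal Catenation

In Example 1, sorting by magnitude fails because a small demand for an unpopular location can be a rarer event than a large demand for a popular one. We sort by rarity instead.

**Algorithm 1.** Catenation by rarity.

1. Input: an instance with spread at most $R$, and a parameter $\Lambda>1$. Set $m=\lfloor\log_\Lambda R\rfloor+1$.
2. For each site $i$, each $j\in\mathcal F_i$ and $0\le\ell<m$, let $\theta_{i\ell}=\Lambda^\ell\min a_i$ and $E_{ij\ell}=\{a_i\ge\theta_{i\ell},\ K_{ij}\ge1\}$.
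3. Define the *rarity* $\rho_i$ of an outcome of site $i$ as the smallest $P(E_{ij\ell})$ among the events $E_{ij\ell}$ that occur in it. Set $\rho_i=1$ if none occurs.
4. Order the outcomes of each site by increasing $\rho_i$, and return the induced catenation $\pi$.

The algorithm does not use the utilities, capacities, costs or budget.

**Theorem 2.** *Suppose the instance has attraction ratio at most $\Gamma$ and spread at most $R$. For every $c\in(0,1/4]$ and every $Y\subseteq\mathcal F$, the output of Algorithm 1 satisfies*

$$
V(Y)\le\mathbb E_\pi[Q(Y,D)]\le\Gamma\Big(\frac{\lfloor\log_\Lambda R\rfloor+1}{1-2c}+\frac{4\Lambda}c\Big)V(Y). \tag{9}
$$

*For a suitable $\Lambda$, the catenated model with $\mu_0=\pi$ and $d=0$ therefore has distortion at most $(1+o(1))\,\Gamma\ln R/\ln\ln R$ as $R\to\infty$. The $o(1)$ term depends only on $R$.*

*Proof.* The first inequality holds because $\pi$ is a catenation. We prove the second in three steps.

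*Step 1: rare outcomes occur only for small $U$.* The function $f(z)=1-(1-z)^N$ is concave and nondecreasing on $[0,1]$, with $f(0)=0$. Thus $z\le\Gamma z'$ implies $f(z)\le\Gamma f(z')$.

Fix $i$, $\ell$ and $\tau<1$, and let $J=\{j:P(E_{ij\ell})\le\tau\}$. If $J$ is nonempty, (2) gives

$$
P\Big(\bigcup_{j\in J}E_{ij\ell}\Big)=P(a_i\ge\theta_{i\ell})\,f\big(P(T_i\cap J\ne\emptyset)\big)\le\Gamma\max_{j\in J}P(E_{ij\ell})\le\Gamma\tau.
$$

A union bound over $\ell$ gives $P(\rho_i\le\tau)\le\Gamma m\tau$, which also holds for $\tau=1$. The outcomes with $\rho_i\le\tau$ occupy an initial subinterval of $(0,1]$. Therefore, under $\pi$,

$$
\rho_i\ge\frac U{\Gamma m}\qquad\text{for all sites }i. \tag{10}
$$

*Step 2: comparison with a quantile vector.* Fix $Y$ and use the notation of Lemma 1. Sites with $X_i\equiv0$ can be ignored. For any other site, let $j_i$ maximize $P(j\in T_i)$ over $j\in Y\cap\mathcal F_i$. Put

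$$
K_i=K_{ij_i},\qquad\lambda_i=\mathbb E[K_i],\qquad g_i=\max\{1,c\lambda_i\}.
$$

We claim that

$$
P(K_i\ge g_i)\ge(1-2c)P(K_i\ge1),\qquad\frac{\lambda_i}{g_i}\le\frac4cP(K_i\ge g_i). \tag{11}
$$

The first inequality is immediate if $g_i=1$. Otherwise $\lambda_i>1/c$, and Chebyshev's inequality gives $P(K_i<c\lambda_i)\le c/(1-c)^2\le2c$. The second follows from the first, because $\lambda_i/g_i\le\min\{1,\lambda_i\}/c$ and $P(K_i\ge1)\ge1-e^{-\lambda_i}\ge\min\{1,\lambda_i\}/2$.

Let $U'=(1-2c)U/(\Gamma m)$. Consider a realization with $X_i>0$, and choose $\ell$ with $\theta_{i\ell}\le a_i<\Lambda\theta_{i\ell}$. Some event $E_{ij\ell}$ with $j\in Y$ occurs, so $P(E_{ij_i\ell})\ge P(E_{ij\ell})\ge\rho_i$. For this fixed $\ell$, (10) and (11) give

$$
P(X_i\ge\theta_{i\ell}\,g_i)\ge P(a_i\ge\theta_{i\ell})P(K_i\ge g_i)\ge(1-2c)P(E_{ij_i\ell})\ge U'.
$$

Hence $q_i(U')\ge\theta_{i\ell}\,g_i\ge a_ig_i/\Lambda>0$ in this realization. Since $\varphi_i(z)/z$ is nonincreasing and $\varphi_i$ is nondecreasing, Lemma 1(b) yields

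$$
Q(Y,D)\le G(q(U'))+\Lambda\sum_i\frac{X_i}{a_ig_i}\,\varphi_i(a_ig_i). \tag{12}
$$

*Step 3: expectations.* The variable $U'$ is uniform on $(0,(1-2c)/(\Gamma m)]$. By Lemma 1(c),

$$
\mathbb E[G(q(U'))]\le\frac{\Gamma m}{1-2c}\,V(Y).
$$

The variable $X_i/a_i$ is independent of $a_i$. It is at most the number of respondents who accept a member of $Y$, so its mean is at most $\Gamma\lambda_i$ by (2). Using (11), and then $X_i\ge a_iK_i$, we obtain

$$
\mathbb E\Big[\frac{X_i}{a_ig_i}\varphi_i(a_ig_i)\Big]\le\frac{4\Gamma}c\,P(K_i\ge g_i)\,\mathbb E[\varphi_i(a_ig_i)]\le\frac{4\Gamma}c\,\mathbb E[\varphi_i(X_i)].
$$

By Lemma 1(c), these bounds sum to $4\Gamma V(Y)/c$. Substituting into (12) proves (9). For the asymptotic statement, take $c=1/\ln\ln R$ and $\Lambda=\ln R/(\ln\ln R)^3$. ∎

## 5. Decoupled Models with Arbitrary Scenarios

We now drop the requirement that the nominal distribution reproduce the distribution of each vector $D_i$. This removes the logarithmic factor, but the factor $\Gamma$ remains.

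### 5.1. A model with polynomially many scenarios

Let $q_{ij}$ be the upper quantile function of the single entry $D_{ij}$. The *quantile model* has $d=0$, and its nominal distribution is that of the comonotone array $(q_{ij}(U))_{i,j}$. If $A_i$ takes $s_i$ values, then $q_{ij}$ has at most $Ns_i$ jumps. The model thus has at most $1+N\sum_is_i|\mathcal F_i|$ scenarios.

**Theorem 3.** *If the attraction ratio is at most $\Gamma$, the quantile model satisfies $W(Y)\le V(Y)\le\Gamma W(Y)$ for every $Y\subseteq\mathcal F$. In particular, it is exact under the inclusive chain model.*

*Proof.* Fix $Y$ and use the notation of Lemma 1. For $j\in Y\cap\mathcal F_i$ we have $D_{ij}\le X_i$, and hence $q_{ij}\le q_i$. Monotonicity of $G$ and Lemma 1(c) give $W(Y)\le V(Y)$.

Ignore sites with $X_i\equiv0$, and define $j_i$ and $K_i$ as in the proof of Theorem 2. By Lemma 1(a),

$$
W(Y)\ge\sum_i\int_0^1\varphi_i(q_{ij_i}(\tau))\,d\tau=\sum_i\mathbb E[\varphi_i(a_iK_i)].
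$$

Let $\overline K_i$ count the respondents of site $i$ who accept a member of $Y$. Then $K_i\le\overline K_i$ and $X_i\le a_i\overline K_i$. By (2), $\mathbb E[K_i\mid\overline K_i,a_i]\ge\overline K_i/\Gamma$. When $\overline K_i>0$, concavity gives $\varphi_i(a_iK_i)\ge(K_i/\overline K_i)\,\varphi_i(a_i\overline K_i)$. Therefore

$$
\mathbb E[\varphi_i(a_iK_i)]\ge\frac1\Gamma\,\mathbb E[\varphi_i(a_i\overline K_i)]\ge\frac1\Gamma\,\mathbb E[\varphi_i(X_i)].
$$

Summing over $i$ and applying Lemma 1(c) completes the proof. ∎

### 5.2. A lower bound for every ambiguity set

Luo (2020) notes that other distances, such as Wasserstein distances or $\phi$-divergences, could replace total variation. The next theorem covers all such choices on a finite scenario list.

**Theorem 4.** *Fix $\Gamma>1$, $N\ge1$ and $\delta\in(0,1)$. There is a constant $\gamma>0$ such that, for infinitely many budgets $B$, some instance has the following properties.*

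*(a) It has $O(B)$ sites and locations, attraction ratio at most $\Gamma$, spread 1, and unit utilities, capacities and costs.*

*(b) Every decoupled model with at most $e^{\gamma B}$ scenarios has distortion at least $(1-\delta)\Gamma$.*

*Proof.* Let $k=\lceil\Gamma\rceil$, $h=\lceil4/\delta\rceil$ and $\varepsilon=1/h$. For an integer $s\ge k$, put

$$
n=h^2ks,\qquad B=(h+1)n,\qquad\gamma=\frac1{(h+1)h^2k^2}.
$$

Then $\gamma B=s/k$. There are $n$ sites and a set $H$ of $hn$ shared locations. Site $i$ also has a set $O_i$ of $k$ private locations, and $\mathcal F_i=H\cup O_i$. With probability $1-\varepsilon/N$, a respondent accepts nothing. Otherwise the respondent accepts a subset of $O_i$ distributed as $\Xi$ in (4). Set $a_i=B$ for every site. Property (a) follows from (4).

We compare two kinds of feasible decisions:

$$
Y_i=H\cup O_i\quad(i\in[n]),\qquad Y_\sigma=H\cup\{\sigma_1,\dots,\sigma_n\}\quad(\sigma_i\in O_i).
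$$

If a respondent of site $i$ accepts anything, then under $Y_i$ its demand fills $H$. This has probability at least $(1-\varepsilon)\varepsilon$. Under $Y_\sigma$, each site has positive demand with probability at most $\varepsilon/\Gamma$. Some catenation gives the union of these events probability at most $\varepsilon/\Gamma$ as well. Thus

$$
V(Y_i)\ge(1-\varepsilon)n,\qquad V(Y_\sigma)\le\frac{\varepsilon B}\Gamma=\frac{(1+\varepsilon)n}\Gamma. \tag{13}
$$

Consider a decoupled model with $|\Omega|\le e^{s/k}$. For each scenario $\omega$, let $\mathcal S_\omega$ consist of $s$ sites with the largest values of $Q(Y_i,D^\omega)$. Say that $\sigma$ *catches* $\omega$ if, for some $i\in\mathcal S_\omega$, the location $\sigma_i$ maximizes $D^\omega_{ij}$ over $j\in O_i$. A uniformly random $\sigma$ fails to catch $\omega$ with probability at most $(1-1/k)^s<e^{-s/k}$. By a union bound, some $\sigma$ catches every scenario. Fix such a $\sigma$.

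Suppose that $\sigma$ catches $\omega$ through site $i$. In scenario $\omega$, every site has at least as much realized demand under $Y_\sigma$ as under $Y_i$. Any flow into $H$ that is feasible under $Y_i$ is therefore feasible under $Y_\sigma$, and $O_i$ serves at most $k$ units. Hence $Q(Y_i,D^\omega)\le Q(Y_\sigma,D^\omega)+k$.

By the choice of $\mathcal S_\omega$, the same bound holds for every site outside $\mathcal S_\omega$. For the $s$ sites inside it, we use $Q\le B$. This gives, for every $\omega$,

$$
\frac1n\sum_{i=1}^nQ(Y_i,D^\omega)\le Q(Y_\sigma,D^\omega)+k+s(h+1)\le Q(Y_\sigma,D^\omega)+\frac{2\varepsilon n}\Gamma,
$$

because $k+s(h+1)\le2hs=2\varepsilon n/k$. Taking expectations under a distribution in $\mathcal P$ that attains $W(Y_\sigma)$, we obtain

$$
\min_iW(Y_i)\le W(Y_\sigma)+\frac{2\varepsilon n}\Gamma.
$$

Let $\kappa_1,\kappa_2\ge1$ be as in Definition 3. By (13),

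$$
\frac{(1-\varepsilon)n}{\kappa_1}\le\frac{\kappa_2(1+\varepsilon)n}\Gamma+\frac{2\varepsilon n}\Gamma\le\frac{\kappa_2(1+3\varepsilon)n}\Gamma.
$$

Therefore $\kappa_1\kappa_2\ge\Gamma(1-\varepsilon)/(1+3\varepsilon)\ge(1-4\varepsilon)\Gamma\ge(1-\delta)\Gamma$. ∎

The exponent has the right order. For each feasible $Y$, take the worst catenation from the proof of Lemma 1(c), and let $\mathcal P$ be the convex hull of these catenations. This model has $W=V$. On the instances above, with $\Gamma$, $N$ and $\delta$ fixed, it uses $2^{O(B)}$ scenarios.

## 6. Concluding Remarks

For survey demand with unknown dependence among sites, the best catenated model has worst-case distortion $(1+o(1))\,\Gamma\ln R/\ln\ln R$, for fixed $\Gamma$ as $R\to\infty$. The two factors have different sources. The logarithmic factor comes from keeping each site's demand vector intact, and it disappears when the entries are sorted separately. The factor $\Gamma$ comes from violations of the maximum attraction principle, and it remains for every decoupled model with subexponentially many scenarios.

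Theorem 1 bounds the quality of the selected locations, whereas Theorem 4 bounds only the accuracy of the objective over all decisions. The instance in Theorem 1 also relies on rare events and a large spread. The best constants for moderate $R$ remain open.
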